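# Lifted Long-Run Inference without Symmetry in Function-Free Logical Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A logical hidden Markov model (LOHMM) of arity $k$ over $n$ identifiers has on the order of $n^k$ ground states. These collapse to a few orbits when all identifiers are equally likely. When their probabilities differ, that symmetry is lost.

We show that long-run inference does not need it. We consider LOHMMs without functors and with naive Bayes selection, fixing the arity and the number of argument distributions. Over runs of expected length $T$, the probability of reaching a designated state has a sensitivity to relative changes in the selection probabilities that is polylogarithmic in $T$, up to an inverse-polynomial additive error. The bound does not depend on the domain. Consequently, every selection distribution has a polylogarithmic sketch from which this probability can be computed to error $\delta$, using a number of arithmetic operations polynomial in the model size, $\log T$ and $\log(1/\delta)$. We also treat bounded horizons and long-run frequencies. A lower bound shows that the polylogarithmic sensitivity is necessary and that its exponent must grow exponentially with the arity.

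## 1. Introduction

Logical hidden Markov models (Kersting, De Raedt, & Raiko, 2006) use logical atoms as the states and outputs of a hidden Markov model. Consider a user working in a UNIX shell. A state such as $\mathtt{work(F)}$ remembers a file, unification passes that file to the next state, and a *selection distribution* supplies a file whenever a variable is unbound. A few abstract transitions thus describe a process over any number of files.

This economy does not carry over to inference. The algorithms of Kersting et al. run on ground states, and $k$ arguments over $n$ files give about $n^k$ of them. The standard remedy, lifted inference, treats interchangeable objects as one. It applies if selection is uniform, as those authors suggest for identifiers. Real files, words and users are far from equally likely, however, and under Zipf's law no two of them are interchangeable.

One could restore symmetry by rounding the selection probabilities to powers of $1+\eta$. The generic bounds on the resulting error are of order $\eta T$ for a run of $T$ steps, and $\eta n^k$ for a chain with $n^k$ states. For long runs over large domains, both force $\eta$ to be so small that little is merged.

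We prove that the true factor is polylogarithmic in $T$ and independent of $n$. Our results assume that there are no functors, that selection is naive Bayes, and that the arity and the number of argument distributions are fixed. They assume nothing about mixing. The transitions may copy, compare and retain identifiers in any way.

- **Stability.** A relative change $\eta$ in all selection probabilities changes an acceptance probability by at most $\eta\,(m\log(T/\delta))^{c}+\delta$. Here $m$ is the size of the model, $T$ bounds the expected time to acceptance, and $c$ is a constant (Theorem 1).
- **Inference.** Given a sketch of the selection distribution, acceptance probabilities can be computed to error $\delta$ with $(m\log(T/\delta))^{c}$ arithmetic operations (Theorem 2). Bounded horizons and long-run frequencies can also be handled (Theorems 3 and 4). For a fixed model with Zipf selection over $n$ identifiers, long-run frequencies take $n\operatorname{polylog}n$ operations to inverse-polynomial error, whatever the fixed arity is.
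- **Necessity.** A fixed model of arity $k$ can detect relative changes of size $(\log T)^{-2^{\Omega(k)}}$ (Theorem 5).

These results concern events that a model can track in its state. They do not speed up the evaluation of one given long observation sequence.

Section 2 fixes the notation. Section 3 presents the stability theorem, Section 4 the algorithms, and Section 5 the lower bound. Section 6 discusses related work. All proofs are in the Appendix.

## 2. Logical Preliminaries

Let $D$ be a finite or countable *domain* of *elements*. A function-free *atom* is a predicate applied to variables and elements. A *state* is an atom without variables. An *abstract transition* $p:\mathtt H\xleftarrow{\mathtt O}\mathtt B$ consists of a probability, a head, an observation and a body. The elements mentioned in abstract transitions are called *constants*.

**Definition 1.** A *model* $M$ is a finite set of function-free abstract transitions, together with an index in $\{1,\dots,r\}$ for each argument position. The bodies are closed under greatest lower bounds, and the probabilities for each body sum to one. A *selection distribution* is a tuple $\mu=(\mu_1,\dots,\mu_r)$ of distributions on $D$. The *arity* $k\ge1$ bounds the number of arguments of a state. The *size* $m\ge2$ bounds the numbers of predicates, constants and abstract transitions.

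The semantics is that of Kersting et al. The state sequence $X_0,X_1,\dots$ begins in $\mathtt{start}$. At each step, the most specific body matching the current state is used, and one of its transitions is chosen. Each variable of the head that is still unbound is drawn independently from the $\mu_i$ assigned to its first position.

There are two absorbing *final* states without arguments, $\mathtt{yes}$ and $\mathtt{no}$. Any other state that matches no body moves to $\mathtt{no}$.

**Example 1.** The following transitions describe a user who opens files and sometimes adopts a new one as the working file.

$$
\begin{array}{ll}
1.0:\ \mathtt{cmp(F,G)}\xleftarrow{\mathtt{open(G)}}\mathtt{work(F)} &
1.0:\ \mathtt{work(F)}\xleftarrow{\mathtt{same}}\mathtt{cmp(F,F)}\\
0.1:\ \mathtt{work(G)}\xleftarrow{\mathtt{switch}}\mathtt{cmp(F,G)}\qquad &
0.9:\ \mathtt{work(F)}\xleftarrow{\mathtt{stay}}\mathtt{cmp(F,G)}
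\end{array}
$$

The body $\mathtt{cmp(F,F)}$ is more specific than $\mathtt{cmp(F,G)}$, so it acts as an equality test.

We may therefore describe models as programs. The predicate is the control state and the arguments are registers. A program can toss coins, draw elements, copy them, and test them for equality. For fixed arity, only polynomially many bodies exist up to renaming, so running two models side by side gives a model of polynomial size.

Let $P_\mu$ be the transition matrix on states. Two facts follow directly from the semantics.

**(F1)** Each entry of $P_\mu$ is a polynomial of degree at most $k$ in the *weights* $\mu_i(a)$, with nonnegative coefficients.

**(F2)** If a permutation $\pi$ of $D$ fixes the constants, then $P_\mu(\pi s,\pi s')=P_{\mu\circ\pi}(s,s')$.

Throughout, $k$ and $r$ are fixed. The letter $c$ denotes a constant that depends only on them and may differ between statements. We take $T\ge2$ and $0<\delta,\varepsilon\le1/2$, and $\log$ is to base two. An *operation* is an exact arithmetic operation or a comparison.

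## 3. Stability of Logical Hidden Markov Models

**Definition 2.** The *acceptance probability* $p(M,\mu)$ is the probability of reaching $\mathtt{yes}$. If $\tau_{\rm yes}$ is the time of arrival there, the *duration* of $(M,\mu)$ is $E[\tau_{\rm yes};\,\tau_{\rm yes}<\infty]$. Two selection distributions are *$\eta$-close* if $\mu_i(a)\le(1+\eta)\mu_i'(a)$ and $\mu'_i(a)\le(1+\eta)\mu_i(a)$ for all $i$ and $a$.

The duration is at most the expected length of a run. Questions about observations fit this definition too. One keeps the latest observation in the state and runs a deterministic finite automaton, with or without registers, alongside the model.

**Theorem 1 (Stability).** *Let $M$ be a model of size $m$. Let $\mu$ and $\mu'$ be $\eta$-close selection distributions on a finite or countable domain, both giving duration at most $T$. Then*

$$|p(M,\mu)-p(M,\mu')|\le\eta\,\bigl(m\log(T/\delta)\bigr)^{c}+\delta .$$

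*One can take $c=(2kr)^{O(k)}$.*

The proof exploits the fact that a model cannot change an identifier slightly. It can only keep it or discard it.

We cut a run into *epochs*. An epoch ends when all identifiers present at its start have disappeared. During an epoch, at least one argument holds one of finitely many known elements, so the model has one fewer free argument. By induction, it cannot tell apart starting identifiers whose weights are close. Epochs that start from similar states therefore end in overlapping distributions. A convexity argument then bounds the total variation of the acceptance martingale in terms of the number of classes of similar states.

Only a constant overlap is needed. This is why the errors do not accumulate over the many epochs of a run.

## 4. Three Long-Run Inference Problems

We consider the following problems.

**(1) Acceptance:** compute $p(M,\mu)$.

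**(2) Bounded horizon:** compute the probability of reaching $\mathtt{yes}$ within $T$ steps.

**(3) Long-run frequency:** for a predicate $\mathtt q$, compute $\lim_{N\to\infty}\frac1N\sum_{t<N}P(X_t\text{ has predicate }\mathtt q)$.

The algorithms read $\mu$ through a *sketch*. To form it, we merge very rare elements, smooth slightly, and group elements of similar weight. The sketch lists the low-order moments of the weights in each group. It does not depend on the abstract transitions, so it can be reused as the transitions and their probabilities change.

**Theorem 2 (Acceptance).** *Fix $m$, $T$, $\delta$ and a set of at most $m$ constants, and let $Z=(m\log(T/\delta))^c$. Every selection distribution $\mu$ on a finite or countable domain has a sketch of at most $Z$ numbers with the following property. For every model $M$ of size $m$ with these constants and duration at most $T$, the value $p(M,\mu)$ can be computed within $\delta$ from $M$ and the sketch, deterministically, in $Z$ operations. If $\mu$ is given as a table with $n$ rows, the sketch can be computed in $nZ$ operations.*

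Rounding the weights and applying Theorem 1 would give a cost polynomial in $1/\delta$. To obtain $\log(1/\delta)$, we use the rounded, symmetric model as a preconditioner for the true one. Each refinement step halves a suitable seminorm of the error and can be carried out without grounding.

For problem (2), no assumption on the duration is needed.

**Theorem 3 (Bounded horizon).** *For every model of size $m$, every selection distribution and every integer $T$, the probability of reaching $\mathtt{yes}$ within $T$ steps can be computed within $\varepsilon$ in $Z=(m\varepsilon^{-1}\log T)^c$ operations from a sketch of $Z$ numbers. For a table with $n$ rows, the sketch can be computed in $nZ$ operations.*

A forward pass over ground states takes time linear in $T$, and direct sampling can as well. Here the horizon enters only through its logarithm.

On a finite domain, the horizon can be removed altogether.

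**Theorem 4 (Finite domains).** *Let $|D|=n$. Suppose that all nonzero weights and abstract transition probabilities are at least $2^{-L}$, where $L\ge1$. Then the acceptance probability and the long-run frequency of any predicate can be computed within $\delta$ in $n\,(mL\log(1/\delta))^c$ operations.*

**Example 2.** Let $\mu(j)$ be proportional to $1/j$ on $\{1,\dots,n\}$. For a fixed model, $L=O(\log n)$. Theorem 4 gives the long-run frequencies to error $n^{-100}$ in $n\operatorname{polylog}n$ operations. The ground chain can have $\Theta(n^k)$ states, and no nontrivial permutation of the domain preserves $\mu$.

## 5. The Resolving Power of Unification

An automaton with a fixed number of states cannot separate arbitrarily close distributions, however long it runs (Hellman & Cover, 1970). A fixed LOHMM can, because it can use the weights of its identifiers as a scale on which to count.

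**Theorem 5 (Lower bound).** *For every $d\ge0$ there are a constant $C_d$ and a model $M_d$ of arity $11d+12$, with $r=1$, that have the following property. For arbitrarily large $T$, there are $\eta$-close distributions $\mu,\mu'$ on a finite domain, both giving duration at most $T$, such that*

$$\eta\le C_d(\log T)^{-2^d}\qquad\text{and}\qquad |p(M_d,\mu)-p(M_d,\mu')|\ge\tfrac12 .$$

For $r=1$, the best exponent in Theorem 1 thus lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$.

Two other restrictions in Theorem 1 are also necessary. First, suppose selection could depend on a bound argument. The deterministic rule $a\mapsto a+1$ would then provide counters of range $n$. A fixed model could use them to compare two frequencies to precision $O(n^{-1/2})$ in $O(n)$ steps. Second, an observer with unlimited memory who sees $T$ draws can detect changes of order $T^{-1/2}$. The theorem therefore does not extend to the law of the entire observation sequence.

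## 6. Related Work

The results connect lifted inference with the study of finite-memory processes.

Lifted inference exploits interchangeable objects (Poole, 2003; Van den Broeck, 2011). Gribkoff, Van den Broeck, and Suciu (2014) discuss how unequal weights can make liftable queries #P-hard. Bui, Huynh, and de Salvo Braz (2012) handle distinct soft evidence on a unary predicate in otherwise symmetric static models. Van den Broeck and Darwiche (2013) and Luttermann et al. (2025) replace a model by a more symmetric approximation.

The closest idea to our preconditioning step is that of Van den Broeck and Niepert (2015). They use a symmetric approximation to propose Metropolis–Hastings moves for the true model. In our setting, we prove that an approximation with polylogarithmically many classes always suffices and that its error can be removed at a geometric rate.

Function-free LOHMMs are probabilistic relatives of register automata (Kaminski & Francez, 1994). The theory of weighted register automata of Bojańczyk, Fijalkow, Klin, and Moerman (2021) requires weights that respect the symmetries of the domain. Ours need not.

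For arbitrary Markov chains, entrywise perturbation bounds are linear in the number of states (O'Cinneide, 1993). Berg, Ordentlich, and Shayevitz (2023) survey the corresponding limits on finite-memory statistics. Theorem 1 replaces the number of ground states in such bounds by a polylogarithm of the duration. We know of no earlier bound of this kind for LOHMMs or register automata.

Several tools are borrowed. Bounding sensitivity by the total variation of acceptance probabilities appears in work on branching programs (Braverman, Rao, Raz, & Yehudayoff, 2010; see also Brody & Verbin, 2010). Our convex potential is a smoothed form of the local-time argument for martingales. The sketch resembles local moment matching (Han, Jiao, & Weissman, 2018), and truncating an expansion around a tractable instance is in the spirit of Barvinok (2016). Appendix D proves a weak analogue, for LOHMMs, of the fact that absorption times of small chains cannot be sharply concentrated (Aldous & Shepp, 1987). Comparing quantities by a contest between rare events goes back to Freivalds (1981).

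## 7. Conclusions

For function-free LOHMMs of fixed arity, with naive Bayes selection from a fixed number of distributions, the compact logical description also yields efficient long-run inference. The identifiers need not be interchangeable. After the selection distribution has been sketched, the cost is polynomial in the size of the model and polylogarithmic in the duration.

The exponents obtained here are large, so the result is one about complexity, and we make no claim about practical running times. It remains open whether the optimal exponent in Theorem 1 is $2^{\Theta(k)}$, and whether Theorem 3 holds with a polylogarithmic dependence on $1/\varepsilon$.

## Appendix A. A Variation Inequality

Let $M^\gamma$ be the model that, in each non-final state, moves to $\mathtt{no}$ with probability $\gamma$ and otherwise follows $M$. In this appendix the model is $M^\gamma$, the domain is finite, and $0<\gamma,\theta\le1/2$. Call $\mu$ *admissible* if all its weights are at least $\theta$. Put $\Lambda=\ln(1/(\gamma\theta))>1$.

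For a real function $g$ on states, define its one-step *variation* and *drift* by

$$v_g(s)=E_s|g(X_1)-g(s)|,\qquad d_g(s)=|E_s\,g(X_1)-g(s)| .$$

**Definition 3.** Let $0\le j\le k$. A *region of level $j$* is a set $\Omega$ of non-final states, together with a set $F\subseteq D$, such that:

1. $F$ contains the constants and $|F|\le m+k(k-j)$;
2. $\Omega$ is invariant under all permutations that fix $F$ pointwise;
3. each state in $\Omega$ has at most $j$ distinct elements outside $F$.

The set of all non-final states is a region of level $k$. Given a region, let $\tau$ be the first time at which the chain is outside $\Omega$. Then $E_s\tau\le1/\gamma$.

**Lemma 1.** *There are numbers $1\le V_j\le(m\Lambda)^{(2kr)^{O(k)}}$, depending only on $j,k,r,m,\Lambda$, with the following property. For every admissible $\mu$, every region of level $j$, every $s_0\in\Omega$ and every $g$ with values in $[0,1]$,*

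$$E_{s_0}\sum_{t<\tau}v_g(X_t)\le V_j\Bigl(E_{s_0}|g(X_\tau)-g(s_0)|+E_{s_0}\sum_{t<\tau}d_g(X_t)+\gamma E_{s_0}\tau\Bigr).\tag{1}$$

The induction uses the following consequence of (1). We write TV for total variation distance.

**Lemma 2.** *Suppose Lemma 1 holds at level $j$, and let $\mu,\mu'$ be admissible and $\eta$-close. From any state in a region of level $j$, the two laws of $X_\tau$ are within $2k\eta V_j$ in total variation.*

*Proof of Lemma 2.* For $x\in[0,1]$, let $\mu^x=(1-x)\mu+x\mu'$. This is admissible. Let $P_x$ be its transition matrix, and let $h_x(s)$ be the probability that $X_\tau$ lies in a given set.

Since $|\mu'-\mu|\le\eta\mu^x$, fact (F1) gives $|\dot P_x|\le k\eta P_x$ entrywise. The rows of $\dot P_x$ sum to zero, so $|\dot P_xh_x|\le k\eta\,v_{h_x}$. On $\Omega$ we have $h_x=P_xh_x$, so $h_x$ has no drift there. Differentiating this equation and applying (1) under $\mu^x$ gives

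$$|\dot h_x(s)|=\Bigl|E_s\sum_{t<\tau}(\dot P_xh_x)(X_t)\Bigr|\le k\eta V_j(1+0+1).$$

Integrate over $x$. $\square$

*Proof of Lemma 1.* Set $V_{-1}=1$ and use induction on $j\ge0$. Fix $\mu$, $\Omega$, $F$, $s_0$ and $g$. Write

$$W=E_{s_0}|g(X_\tau)-g(s_0)|+E_{s_0}\sum_{t<\tau}d_g(X_t).$$

**Step 1: epochs.** For $s\in\Omega$, let $A(s)$ be its set of elements outside $F$. If $A(s)$ is empty, the epoch from $s$ lasts $\rho=1$ step. Otherwise it lasts until the exit time $\rho$ from

$$\Omega_s=\{s'\in\Omega: s'\text{ contains an element of }A(s)\}.$$

Together with $F\cup A(s)$, this is a region of level $j-1$. The second case does not arise when $j=0$.

Let $K_\mu(s)$ be the law of $X_\rho$, and put $\sigma(s)=E_s|g(X_\rho)-g(s)|$. Let $Y_0=s_0,Y_1,\dots,Y_N=X_\tau$ be the endpoints of successive epochs, so that $N\le\tau$.

Inequality (1) holds within each epoch with constant $V_{j-1}$. This is trivial in the first case and is the induction hypothesis in the second. Summing by the strong Markov property gives

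$$E\sum_{t<\tau}v_g(X_t)\le V_{j-1}\Bigl(E\sum_{i<N}\sigma(Y_i)+W+\gamma E\tau\Bigr).\tag{2}$$

It remains to bound the sum of the $\sigma(Y_i)$. Call $s$ *leaky* if $P_s(X_\rho\notin\Omega)\ge1/16$.

**Step 2: cells.** Let $\eta=1/(32kV_{j-1})$. Group the elements of $D\setminus F$ according to the vector

$$\bigl(\lfloor\log_{1+\eta}(1/\mu_i(a))\rfloor\bigr)_{i\le r}.$$

Split every group with fewer than $16k^2$ elements into singletons. This gives at most $Q=16k^2(1+2\Lambda/\eta)^r$ *classes*.

A *cell* is an orbit in $\Omega$ of the permutations that fix $F$ pointwise and preserve every class. It is determined by a predicate and, for each argument, either an element of $F$ or a class together with the first position holding the same element. Hence there are at most

$$C=m(m+k^2+kQ)^k$$

cells.

**Step 3: overlap.** We claim that non-leaky states $s,s'$ in the same cell satisfy

$$\mathrm{TV}(K_\mu(s),K_\mu(s'))\le\tfrac12.\tag{3}$$

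If $A(s)$ is empty, the cell is a singleton and there is nothing to prove. Otherwise, let $s''$ be any state of the cell. Choose a class-preserving permutation $\pi$ with $\pi s=s''$ that moves only elements of $A(s)\cup A(s'')$.

We have $\pi\Omega_s=\Omega_{s''}$. By (F2), $K_\mu(s'')$ is therefore the image under $\pi$ of $K_{\mu\circ\pi}(s)$. The distribution $\mu\circ\pi$ is admissible and $\eta$-close to $\mu$. Lemma 2 at level $j-1$ gives $\mathrm{TV}(K_{\mu\circ\pi}(s),K_\mu(s))\le1/16$. Consequently,

$$\mathrm{TV}(K_\mu(s),K_\mu(s''))\le\tfrac1{16}+P_s(\pi X_\rho\ne X_\rho).$$

The probability that $X_\rho\notin\Omega$ is less than $1/16$. If $X_\rho\in\Omega$, it contains no element of $A(s)$. It is then moved by $\pi$ only if it shares with $s''$ an element of a non-singleton class.

Now choose $s''$ uniformly from the cell, independently of the run. Each of its arguments outside $F$ is uniform in its class. The probability of such a shared element is thus at most $k^2/(16k^2)=1/16$.

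The average of $\mathrm{TV}(K_\mu(s),K_\mu(s''))$ over $s''$ is therefore at most $3/16$. The same holds for $s'$, and the triangle inequality proves (3).

**Step 4: one anchor per cell.** By (3), the measure $\min(K_\mu(s),K_\mu(s'))$ has mass at least $1/2$. Integrating

$$|g(s)-g(s')|\le|g(s)-g(z)|+|g(z)-g(s')|$$

against it gives $|g(s)-g(s')|\le2\sigma(s)+2\sigma(s')$.

So the intervals $[g(s)-2\sigma(s),\,g(s)+2\sigma(s)]$, for the non-leaky states of a cell $\mathcal C$, intersect pairwise. Each also meets $[0,1]$. They therefore have a common point $y_{\mathcal C}\in[0,1]$, and

$$|g(s)-y_{\mathcal C}|\le2\sigma(s)\qquad\text{for all non-leaky }s\in\mathcal C.\tag{4}$$

If a cell has no non-leaky state, take $y_{\mathcal C}=0$.

**Step 5: non-leaky epochs.** Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(y)=1/(|y|+\gamma)$. On $[-1,1]$ we have $|\varphi'|\le\ln(1+1/\gamma)\le\Lambda$. Thus

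$$\Phi(y)=\sum_{\mathcal C}\varphi(y-y_{\mathcal C})$$

is convex, and $|\Phi'|\le C\Lambda$ on $[0,1]$.

Let $s\in\mathcal C$ be non-leaky. Put $y=g(s)-y_{\mathcal C}$, $z=g(X_\rho)-g(s)$ and $\sigma=\sigma(s)=E_s|z|$. Taylor's theorem, (4) and the Cauchy–Schwarz inequality give

$$E_s\bigl[\varphi(y+z)-\varphi(y)-\varphi'(y)z\bigr]\ge E_s\frac{z^2}{2(2\sigma+|z|+\gamma)}\ge\frac{\sigma^2}{2(3\sigma+\gamma)}\ge\frac{\sigma-\gamma}{6}.$$

The corresponding remainders for the other summands of $\Phi$ are nonnegative, as are all remainders at leaky states. Also $|E_sz|\le E_s\sum_{t<\rho}d_g(X_t)$. Hence, for every $s\in\Omega$,

$$E_s\Phi(g(X_\rho))-\Phi(g(s))\ge\mathbf 1[s\text{ non-leaky}]\,\frac{\sigma(s)-\gamma}{6}-C\Lambda\,E_s\sum_{t<\rho}d_g(X_t).$$

Sum this over the epochs. The left side telescopes to at most $C\Lambda\,E|g(X_\tau)-g(s_0)|$. Therefore

$$E\sum_{i<N,\ Y_i\text{ non-leaky}}\sigma(Y_i)\le6C\Lambda W+\gamma E\tau.\tag{5}$$

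**Step 6: leaky epochs.** Let $\nu\le\tau$ be a stopping time. Given the past at $\nu$, the expectation of $g(X_\tau)$ differs from $g(X_\nu)$ by at most the expected remaining drift. It follows that $E|g(X_\nu)-g(s_0)|\le W$.

The $i$-th leaky epoch begins and ends at stopping times, both taken to be $\tau$ if that epoch does not exist. Its expected contribution to the sum of the $\sigma$'s is thus at most $2W$.

Each leaky epoch leaves $\Omega$ with probability at least $1/16$, so this contribution is also at most $(15/16)^{i-1}$. Use the first bound for $i\le\lceil16\Lambda\rceil$ and the second for larger $i$. This gives

$$E\sum_{i<N,\ Y_i\text{ leaky}}\sigma(Y_i)\le34\Lambda W+16e^{-\Lambda}\le34\Lambda W+16\gamma E\tau.\tag{6}$$

**Step 7: the constant.** Substituting (5) and (6) into (2) proves (1) with $V_j=41C\Lambda V_{j-1}$. By Step 2,

$$\ln V_j\le(kr+1)\ln V_{j-1}+O\bigl(kr\ln(2km\Lambda)\bigr).$$

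Iterating this $k+1$ times gives the stated bound. $\square$

## Appendix B. Proof of Theorem 1

We first reduce to the setting of Appendix A. Put

$$\gamma=\frac{\delta}{2T},\qquad\beta=\frac{\delta\gamma}{10k^2}.$$

Call a non-constant element $a$ *light* if its total weight $\sum_i\mu_i(a)$ is less than $\beta$. Pack the light elements greedily into buckets of total weight less than $2\beta$, so that all buckets but one have total weight at least $\beta$.

Merge each bucket into one element. The resulting domain $\hat D$ has at most $m+r/\beta+1$ elements. Let $\hat\mu_i$ be the mixture of the image of $\mu_i$, with coefficient $1-\beta$, and the uniform distribution on $\hat D$, with coefficient $\beta$.

Then $\hat\mu$ is admissible for $\theta=\beta/|\hat D|$, and $\Lambda=O(\log(krmT/\delta))$. If $\mu'$ is $\eta$-close to $\mu$ with $\eta\le1$, define $\hat\mu'$ using the same buckets. It is admissible and $\eta$-close to $\hat\mu$.

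**Lemma 3.** *If $(M,\mu)$ has duration at most $T$, then $|p(M,\mu)-p(M^\gamma,\hat\mu)|\le\delta$. The same holds for $\mu'$ and $\hat\mu'$.*

*Proof.* Passing from $M$ to $M^\gamma$ loses

$$E\bigl[1-(1-\gamma)^{\tau_{\rm yes}};\ \tau_{\rm yes}<\infty\bigr]\le\gamma T=\delta/2.$$

Now couple the runs of $M^\gamma$ on $D$ and on $\hat D$. The second remains the image of the first until a draw uses the uniform component, or a state of the first contains two distinct elements of one bucket.

In one step, the first event has probability at most $k\beta$. Each bucket has weight less than $4\beta$ under both $\mu$ and $\mu'$, so the second has probability at most $4k^2\beta$. The expected number of steps is at most $1/\gamma$. The coupling thus fails with probability at most $5k^2\beta/\gamma=\delta/2$. $\square$

Theorem 1 is trivial for $\eta>1$. For $\eta\le1$, apply Lemma 2 to the region of all non-final states. With Lemma 3, this gives

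$$|p(M,\mu)-p(M,\mu')|\le2k\eta V_k+2\delta.$$

Replace $\delta$ by $\delta/2$ and use the bound on $V_k$. $\square$

## Appendix C. Proof of Theorem 2

By Lemma 3 it suffices to treat $M^\gamma$ and $\hat\mu$. We drop the hats and write $V=V_k$.

**The sketch.** Make each constant a class by itself. Group the other elements by the logarithmic grid of Step 2, now with $\eta=1/(16kV)$ and without splitting small groups. Let $J=\lceil\log(1/(\gamma\delta))\rceil$. The sketch consists of the moments

$$\sum_{a\in B}\mu(a)^\alpha,\qquad\text{where }\mu(a)^\alpha=\prod_i\mu_i(a)^{\alpha_i},$$

for every class $B$ and every multi-index with $|\alpha|\le kJ$. Its size and the cost of computing it from a table are as claimed.

Let $\bar\mu$ replace each weight by its average over the class. This is an admissible selection distribution that is $\eta$-close to $\mu$. Write $P=P_\mu$ and $\bar P=P_{\bar\mu}$. By (F1),

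$$|P-\bar P|\le\kappa\bar P\quad\text{entrywise},\qquad\kappa=2k\eta=\frac1{8V}.$$

**A contraction.** In this part, expectations, variations and drifts refer to $\bar P$, and $\tau$ is the time of reaching a final state. Define

$$Gf(s)=E_s\sum_{t<\tau}f(X_t),\qquad U=G(P-\bar P),\qquad\|g\|=\max_s\,(Gv_g)(s).$$

Let $h$ and $\bar h$ be the acceptance probabilities under $P$ and $\bar P$, as functions of the initial state. They agree on final states. On all other states, $(I-\bar P)(h-\bar h)=(P-\bar P)h$. Thus $h=\bar h+Uh$.

The rows of $P-\bar P$ sum to zero, so $|(P-\bar P)g|\le\kappa v_g$ for every $g$. The function $Ug$ vanishes on final states and has drift $|(P-\bar P)g|$ elsewhere. It follows that

$$\max|Ug|\le\kappa\|g\|,\qquad\max\,Gd_{Ug}\le\kappa\|g\|.$$

The range of $Ug$ has length at most $2\kappa\|g\|$. Rescaling it into $[0,1]$ and applying Lemma 1 gives

$$\|Ug\|\le V(\kappa+\kappa+2\kappa)\|g\|=\tfrac12\|g\|.$$

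Since $\|h\|\le1/\gamma$, we obtain

$$\max\Bigl|h-\sum_{i<J}U^i\bar h\Bigr|=\max|U^Jh|\le\frac{\kappa\,2^{1-J}}{\gamma}\le\delta.\tag{7}$$

**Computing without grounding.** Consider the orbits of states under class-preserving permutations. There are at most $(m\log(T/\delta))^c$ of them, and the class sizes determine which are nonempty.

Let $\mathcal P_d$ consist of the functions that, on each orbit, are a polynomial of total degree at most $d$ in the weights of the state's distinct non-constant elements. These elements are listed in order of first occurrence. Such a function is described by at most $(d+1)^{kr}$ coefficients per orbit.

We claim that $P$ maps $\mathcal P_d$ into $\mathcal P_{d+k}$ and that $\bar P$ maps $\mathcal P_d$ into itself. Moreover, for $d+k\le kJ$, matrices performing these maps on coefficient vectors can be computed from the sketch.

To see this, fix the orbit of $s$. It determines the applicable abstract transitions. For each transition, split the sum over drawn values into cases. A case specifies which values are constants, which are elements of $s$, and the classes and equality pattern of the remaining values. There are polynomially many cases, and each determines the orbit of the successor.

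The contribution of a case is a sum over distinct new elements $b_1,\dots,b_l$, with $l\le k$, in prescribed classes. The summand is a polynomial in their weights and those of the elements of $s$. Its degree is at most $d+k$ for $P$. For $\bar P$ it is at most $d$, since $\bar\mu$ is constant on classes.

Eliminate $b_l,\dots,b_1$ in turn, using

$$\sum_{b\in B\setminus S}\mu(b)^\alpha=\sum_{b\in B}\mu(b)^\alpha-\sum_{a\in S\cap B}\mu(a)^\alpha.$$

Here $S$ consists of the elements of $s$ and the earlier $b$'s. The first term on the right is in the sketch, and the second does not raise the total degree. This proves the claim.

It remains to apply $G$. On functions that vanish on final states, $G=(I-P_0)^{-1}$, where $P_0$ is $\bar P$ followed by setting the final values to zero. Let $A$ be the matrix representing $P_0$ on coefficient vectors of degree at most $d$. Different vectors may describe the same function, so $I-A$ need not be invertible.

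Factor the characteristic polynomial of $A$ as $(x-1)^e\chi(x)$ with $\chi(1)\ne0$. Since $I-P_0$ is invertible, the Cayley–Hamilton theorem shows that $\chi(P_0)$ annihilates every represented function. Hence $G$ is represented by $q(A)$, where $q$ is the polynomial

$$q(x)=\frac{1-\chi(x)/\chi(1)}{1-x}.$$

This takes a number of operations polynomial in the dimension of $A$.

Finally, $\bar h=\mathbf 1_{\mathtt{yes}}+G\bar P\,\mathbf 1_{\mathtt{yes}}$ lies in $\mathcal P_0$, so $U^i\bar h\in\mathcal P_{ki}$. The sum in (7) can therefore be computed and evaluated at $\mathtt{start}$ within the claimed cost. Including Lemma 3, the error is at most $2\delta$. Replace $\delta$ by $\delta/2$. $\square$

## Appendix D. Proof of Theorem 3

Replace $M$ by $M^\gamma$ with $\gamma=\varepsilon/(4T)$. This changes the answer by at most $\varepsilon/4$. Let $\tau\in\mathbb N\cup\{\infty\}$ be the time at which the new model accepts. For $0<\xi\le1/8$, put $I=[(1-\xi)T,(1+\xi)T]$.

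**Acceptance times are not concentrated.** Suppose that $\xi^2T\ge4$. Run two independent copies of the model. At each step, advance the first with probability $x$ and the second otherwise. Accept if the first reaches $\mathtt{yes}$ before the second does. Stop at the latest when the first reaches a final state.

Implement the choice of copy by one additional argument distribution on two new constants. The race is then a model of arity at most $2k+1$ and size $m^{O(1)}$. For $x=\frac12\pm2\xi$, its duration is $O(1/\gamma)$, and the two selection distributions are $16\xi$-close.

Condition on the acceptance times $t_1,t_2$ of the copies. If one of them is infinite, the outcome does not depend on $x$. Otherwise the race accepts with probability

$$P\bigl(\mathrm{Bin}(t_1+t_2-1,\,x)\ge t_1\bigr),$$

which is nondecreasing in $x$.

Suppose $t_1,t_2\in I$, and put $N=t_1+t_2-1$. Then $\frac32T\le N\le4T$ and $|t_1-N/2|\le\xi T+\frac12$. For $x=\frac12\pm2\xi$, the two binomial means lie on opposite sides of $t_1$, each at distance at least $\xi T$. The variances are at most $T$. By Chebyshev's inequality, the two conditional acceptance probabilities differ by at least $1/2$.

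Apply Theorem 1 to the race with $\delta=\varepsilon^2/64$. For $Z_0=(m\log(T/\varepsilon))^c$, this yields

$$\tfrac12P(\tau\in I)^2\le16\xi Z_0+\varepsilon^2/64.$$

Fix $\xi=\varepsilon^2/(1024Z_0)$. Then $P(\tau\in I)\le\varepsilon/4$, provided that $\xi^2T\ge4$.

**A small clock.** Let $R=\min(T,\lceil4/(\varepsilon\xi^2)\rceil)$. Add to the control state an independent clock with $R$ phases, which advances with probability $R/T$ at each step. Its expiry time $H$ has mean $T$ and variance at most $T^2/R$.

If $R=T$, then $H=T$. Otherwise $\xi^2T\ge4$, and Chebyshev's inequality gives $P(H\notin I)\le\varepsilon/4$. In both cases,

$$|P(\tau\le H)-P(\tau\le T)|\le\varepsilon/2.$$

The quantity $P(\tau\le H)$ is the acceptance probability of a model of arity $k$, size $O(mR)$ and duration at most $T$. Compute it within $\varepsilon/4$ by Theorem 2. $\square$

## Appendix E. Proof of Theorem 4

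**Lemma 4.** *Under the assumptions of Theorem 4, put $N=m(m+k+k2^r)^k$ and $q=2^{-L(k+1)N}$. If a state $s'$ is reachable from $s$, then it is reached from $s$ within $N$ steps with probability at least $q$. In particular, the duration is at most $N/q$.*

*Proof.* Consider the permutations that fix the constants and the elements of $s'$, and preserve the support of every $\mu_i$. They preserve which transitions have positive probability, and they have at most $N$ orbits on states.

A shortest path from $s$ to $s'$ visits each orbit at most once. Indeed, if it visited $z$ and later $\pi z$, applying $\pi^{-1}$ to the part after $\pi z$ would give a shorter path. Each step has probability at least $2^{-L(k+1)}$, which proves the first claim.

While $\mathtt{yes}$ remains reachable, each block of $N$ steps reaches it with probability at least $q$. This proves the second claim. $\square$

Since $\log(N/q)\le(mL)^c$, Theorem 2 gives the result for acceptance.

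For frequencies, let $f$ be the indicator of the predicate, and let $f^*(s)$ be its long-run frequency from $s$. Then $Pf^*=f^*$. Choose one state from each closed communicating class, and let $\tau$ be the first time $t\ge0$ at which a chosen state is visited. By Lemma 4, $E_s\tau\le N/q$ for all $s$.

Define $u(s)=E_s\sum_{t<\tau}(f-f^*)(X_t)$, so that $|u|\le N/q$. We have $u-Pu=f-f^*$. Away from the chosen states, this follows by conditioning on the first step. At a chosen state, it says that the expected sum of $f-f^*$ over one return cycle is zero, which is the cycle formula for the stationary distribution.

Summation by parts now gives

$$\Bigl|\gamma\sum_{t\ge0}(1-\gamma)^tP^tf-f^*\Bigr|\le2\gamma N/q.$$

At $\mathtt{start}$, the discounted sum is the acceptance probability of a model that simulates $M$, stops at rate $\gamma$, and then reports $f$. Its duration is at most $1/\gamma$. Take $\gamma=\delta q/(4N)$ and apply Theorem 2 with error $\delta/2$. $\square$

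## Appendix F. Proof of Theorem 5

Fix $d$. Let $R$ be a large integer and put $R_j=R^{2^j}$. The model will not depend on $R$. Below, $\operatorname{poly}(R)$ denotes a polynomial bound that depends only on $d$.

**The distribution.** The domain is a disjoint union of *ladders* $0,\dots,d+1$. Ladder $j\le d$ has $R_j$ elements, and ladder $d+1$ has two. The weights in ladder $j$ form a geometric progression with ratio

$$\lambda_0=2^R,\qquad\lambda_j=1+1/R_j\quad(j\ge1).$$

Before normalization, the heaviest element of ladder $0$ has weight $2^{-R}$. For $j\ge1$, the lightest element of ladder $j$ has weight $10^j$, so its heaviest has weight less than $3\cdot10^j$.

After normalization, all weights are at least $2^{-O(R^2)}$, and those outside ladder $0$ are at least $1/\operatorname{poly}(R)$. The weight of an element of ladder $j$ differs from every other weight by a factor of at least $\lambda_j$. Constants name the two lightest elements and the heaviest element of each ladder.

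**Duels.** By drawing elements and testing equality, a model can toss a coin whose success probability is any fixed product of weights of its registers and constants. In a *duel* between two such coins, it repeatedly picks one uniformly and tosses it. The first coin to collect $N$ successes wins.

If the coins have probabilities $x$ and $y$, each success belongs to the first independently with probability $x/(x+y)$. For $N=1$, the first coin therefore wins with probability at most $x/y$. In general, the winner has the majority of the first $2N-1$ successes. If the probabilities differ by a factor of at least $1+\eta$, where $\eta\le1$, Hoeffding's inequality shows that the weaker coin wins with probability at most $e^{-N\eta^2/18}$.

A duel of *level* $0$ has $N=1$. A duel of level $j\ge1$ has $N=R_{j-1}^5$. If the counting is correct, it resolves the ratio $\lambda_j$ with error at most $e^{-R/18}$. Each of its two counts is stored as five digits, which are elements of ladder $j-1$. Resetting a digit and detecting a carry use the named constants. Incrementing a digit uses the procedure $\mathrm{Next}_{j-1}$ defined below.

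**The next element.** Let $j\le d$, and let $a$ be an element of ladder $j$ other than its heaviest. Let $e$ and $e'$ be the lightest and second lightest elements of that ladder. The procedure $\mathrm{Next}_j(a)$ repeatedly draws a candidate $b$ and runs two duels of level $j$:

$$\mu(b)^4\mu(e)^2\ \text{ against }\ \mu(a)^4\mu(e')^2,$$

$$\mu(a)^4\mu(e')^6\ \text{ against }\ \mu(b)^4\mu(e)^6.$$

It returns $b$ as soon as the first coin wins both.

Put $x=\mu(b)/(\lambda_j\mu(a))$. The ratios of the first coin to the second are $\lambda_j^2x^4$ and $\lambda_j^2x^{-4}$. For the true successor of $a$, both equal $\lambda_j^2$. For every other candidate, $y=\max(x,1/x)\ge\lambda_j$, and one of the ratios is $\lambda_j^2/y^4\le\lambda_j^{-2}$.

We claim that $\mathrm{Next}_j$ errs with probability at most $\operatorname{poly}(R)\,e^{-R/18}$.

For $j=0$, the true successor passes both duels with probability at least $1/4$. The probability of returning a particular wrong element, divided by that of returning the right one, is thus at most $4y\cdot\lambda_0^2/y^4\le4\cdot2^{-R}$. There are $\operatorname{poly}(R)$ elements, so the claim follows.

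For $j\ge1$, suppose first that all counting is correct. A round then returns the successor with probability at least $1/\operatorname{poly}(R)$, and a wrong element with probability at most $e^{-R/18}$. The expected number of rounds is $\operatorname{poly}(R)$, and each calls $\mathrm{Next}_{j-1}$ at most $\operatorname{poly}(R)$ times. A union bound over these calls, up to the first incorrect one, completes the induction.

**The model.** The model $M_d$ runs one duel of level $d+1$ between the weights of the two elements of ladder $d+1$. It accepts if a designated one of them wins. It needs ten digits and one candidate register for each of the ladders $0,\dots,d$, and one register for tossing coins. Its arity is therefore $11d+12$.

Let $\mu'$ be obtained from $\mu$ by exchanging the two weights of ladder $d+1$. The analysis above applies to both distributions. As $R\to\infty$, one acceptance probability tends to $1$ and the other to $0$.

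The two distributions are $\eta$-close for $\eta=1/R_{d+1}=(R^2)^{-2^d}$. By Lemma 4, both durations are at most $T=2^{CR^2}$, where $C$ depends only on $d$. Hence $\eta=C^{2^d}(\log T)^{-2^d}$. $\square$
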